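\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ud}{\mathrm{d}}

\begin{document}

\title{Derivative-free global minimization for bi-Lipschitz\\ least-squares problems with a random minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the exponential evaluation cost of stable nonlinear least squares is due to a vanishing fraction of the possible minimizers. Let $f(x)=\frac12\|F(x)-F(x_*)\|^2$, where $F:\R^d\to\R^m$ is an arbitrary black-box bi-Lipschitz map with squared distortion $\kappa$, and $x_*\sim\cN(0,I_d/d)$ is independent of $F$. We count evaluations of the vector $F(x)$ and leave other computation unrestricted. For every fixed $\kappa$ and large $d$, methods based on Gaussian smoothing achieve the following with probability at least $0.98$. Any fixed accuracy $\|x-x_*\|^2\le\epsilon$ is reached with $d^{O(\kappa/\epsilon)}$ evaluations. If the normalized Jacobian has a fixed Lipschitz constant, every accuracy is reached with $d^{O(1)}+O(d\log\frac1\epsilon)$ evaluations. Without smoothness, the iterates converge linearly for any polynomial number of iterations, at $\exp(O(\sqrt{\kappa d}\log d))$ evaluations each. A worst-case minimizer costs $e^{\Omega(d)}$ evaluations once $\kappa$ exceeds an absolute constant. We also prove a matching average-case lower bound: for $\epsilon=\frac14$ and $C\le\kappa\le d/C$, with $C$ an absolute constant, the optimal number of evaluations is $\exp(\Theta(\kappa\log(d/\kappa)))$.
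\end{abstract}

\section{Introduction}\label{s1}

Derivative-free descent (DFD) methods see a problem only through a black box, and their cost is customarily measured by the number of evaluations \cite{CSV}. One of their basic tools is Gaussian smoothing \cite{NS}. Luo, Xu and Dong \cite{LXD} proposed that smoothing with a shrinking radius finds the global minimizer of any objective satisfying
\begin{equation}\label{eq:sandwich}
 f_*+\frac l2\|x-x_*\|^2\le f(x)\le f_*+\frac L2\|x-x_*\|^2,\qquad x\in\R^d,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. For their finite-difference method, FD-DFD, they state linear convergence at a per-iteration cost that hardly depends on $d$. They observe linear convergence on a Rastrigin function with $L/l>60$ in up to $500$ dimensions. The regularized asymptotic descent (RAD) method \cite{LXR} was designed for the same class.

No guarantee of this strength can cover the whole class. Concentration of measure lets an objective hide its minimizer from every method, as in the lower bounds of \cite{SV,JLGJ}; see also \cite{CG} and Theorem \ref{thm:cap} below. Other global analyses of smoothing therefore assume a benign smoothed landscape \cite{HLS}, or a Gibbs measure concentrated on a convex basin \cite{YPSQ}. The experiments of \cite{LXD} still raise a question that such results leave open. When $L/l$ is a large constant, are the hard problems typical or exceptional?

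The test function of \cite{LXD} suggests a way to make this precise. It is a least-squares misfit:
\[
 \|x\|^2+\frac12\sum_{i=1}^d(1-\cos5\pi x_i)=\|F(x)-F(0)\|^2,\qquad
 F(x)=\Big(x_i,\tfrac12\cos5\pi x_i,\tfrac12\sin5\pi x_i\Big)_{i\le d},
\]
and \eqref{eq:sandwich} holds because $F$ is bi-Lipschitz. The same is true of any inverse problem with a Lipschitz forward map and Lipschitz stability. In this setting the map can remain adversarial while the unknown is drawn at random. Specifically, we consider
\begin{equation}\label{eq:P}
 x_*=\arg\min_{x\in\R^d}f(x),\qquad f(x)=\frac12\|F(x)-y\|^2,\qquad y=F(x_*),
\end{equation}
with $d\ge3$, under the following assumptions.

\begin{assum}\label{A1}
There are $0<l\le L$ such that $F:\R^d\to\R^m$ satisfies
\begin{equation}\label{eq:bilip}
 l\|x-x'\|^2\le\|F(x)-F(x')\|^2\le L\|x-x'\|^2\qquad\text{for all }x,x'\in\R^d.
\end{equation}
\end{assum}

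\begin{assum}\label{A2}
The map $F$ is fixed first, and then $x_*$ is drawn from $\gamma=\cN(0,I_d/d)$.
\end{assum}

Thus $\E\|x_*\|^2=1$, and $f$ satisfies \eqref{eq:sandwich}. We put $\kappa=L/l$, normalize $l=1$, and write $\cF_\kappa$ for the resulting class of maps. A method knows $\kappa$ and $y$. One evaluation returns the vector $F(x)$, as is usual in derivative-free least squares \cite{ZCS,CR}.

For smooth maps, Lipschitz stability gives local convergence of the Landweber iteration \cite{HQS}. The closest general global result that we know is that of Alberti and Santacesaria \cite{AS}. It finds a starting point by searching a net, whose size is exponential in $d$. Efficient global methods are known when $F$ has special structure, for instance for random expansive networks \cite{HV} and for certain differential equations \cite{Wang}. We know of no earlier bound of order $e^{o(d)}$ under Assumptions \ref{A1} and \ref{A2} alone. We prove the following.
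\begin{enumerate}
\item For fixed $\kappa$ and $\epsilon$, a point with $\|x-x_*\|^2\le\epsilon$ is found with $d^{O(\kappa/\epsilon)}$ evaluations and probability $0.99-e^{-\Omega(d)}$. If the Jacobian is $H$-Lipschitz for a fixed $H\ge1$, then $d^{O(\kappa H^2)}+O(d\log\frac1\epsilon)$ evaluations suffice for every $\epsilon$ (Theorem \ref{thm:poly}).
\item Without smoothness, there is a linearly convergent method with per-iteration cost $\exp(O(\sqrt{\kappa d}\log d))$. If $\kappa=o(d/\log^2d)$, this cost is $e^{o(d)}$, and the probability of a failure within polynomially many iterations tends to zero (Theorem \ref{thm:linear} and Corollary \ref{cor:cost}).
\item If $m=O(d)$, any fixed level of misfit is reached with polynomially many evaluations even without the lower bound in \eqref{eq:bilip} (Theorem \ref{thm:rad}).
\item For $\epsilon=\frac14$ and $\kappa$ between an absolute constant and $d/600$, the optimal cost is $\exp(\Theta(\kappa\log(d/\kappa)))$. For large fixed $\kappa$ and $e^{-d}\le\epsilon\le1/d$, the optimal cost at failure probability $e^{-B}$ is $e^{\Theta(B)}$ whenever $\sqrt{d\log d}\le B\le d/(2000\kappa)$ (Corollary \ref{cor:tight}).
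\end{enumerate}
These are bounds on evaluations. The methods solve hard auxiliary problems between evaluations, and we claim no bound on running time.

The upper bounds use the higher derivatives of the Gaussian smoothing to build a bi-Lipschitz model of $F$. The model is accurate at $x_*$ although no sample need be close to $x_*$. The estimation step is the low-degree algorithm of Linial, Mansour and Nisan \cite{LMN}, in the Gaussian form of \cite{KOS}. The obstacle to iterating it is that $x_*$ is no longer a typical point around a center computed from $y$. We pay for this by a change of measure, and the exponent $\sqrt d$ comes from balancing that price against the degree of the model. The average-case lower bound draws on spiked tensor models \cite{RM} and on the likelihood-ratio analysis of adaptive linear queries in \cite{SER}.

Section \ref{s2} describes the methods and proves their convergence and complexity bounds. Section \ref{s3} relates them to RAD and removes the stability assumption. Section \ref{s4} contains the lower bounds, and Sect.~\ref{s5} concludes.

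\section{Derivative-free methods}\label{s2}

\subsection{Derivatives of Gaussian smoothing}

Write $\gamma_{z,\sigma}=\cN(z,\sigma^2I_d/d)$, and let $\|\cdot\|_{z,\sigma}$ be the norm of $L^2(\gamma_{z,\sigma};\R^m)$. The letter $C$ denotes absolute constants. We use Gaussian concentration \cite[Theorems 5.5 and 5.6]{BLM}: if $\varphi$ is an $s$-Lipschitz function of a standard normal vector, then for $t>0$,
\begin{equation}\label{eq:conc}
 \E e^{t(\varphi-\E\varphi)}\le e^{t^2s^2/2},\qquad
 \PP(\varphi>\E\varphi+t)\le e^{-t^2/(2s^2)}.
\end{equation}

Fix $z\in\R^d$ and $\sigma>0$. For $\xi\sim\cN(0,I_d)$, expand
\[
 G(\xi)=F\big(z+\sigma\xi/\sqrt d\big)-F(z)=\sum_{\alpha}c_\alpha h_\alpha(\xi),\qquad c_\alpha=\E[G(\xi)h_\alpha(\xi)]\in\R^m,
\]
in the orthonormal Hermite polynomials $h_\alpha$, where $\alpha$ is a multi-index. For $\alpha\ne0$, the coefficient $c_\alpha$ is a multiple of the derivative $\partial^\alpha$ of the smoothed map $z\mapsto\int F\,\ud\gamma_{z,\sigma}$. FD-DFD estimates the coefficients of $f$ with $|\alpha|=1$. We estimate those of $F$ with $|\alpha|<p$, for an integer $p\ge1$. Take
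\begin{equation}\label{eq:n}
 n_p=200p^2\binom{d+p-1}{p-1}\le200p^2\Big(e+\frac{ed}p\Big)^p
\end{equation}
independent samples $\xi_i\sim\cN(0,I_d)$, and define
\begin{equation}\label{eq:poly}
 \hat c_\alpha=\frac1{n_p}\sum_{i=1}^{n_p}G(\xi_i)h_\alpha(\xi_i),\qquad
 \tilde F(x)=F(z)+\sum_{|\alpha|<p}\hat c_\alpha h_\alpha\big(\sqrt d(x-z)/\sigma\big).
\end{equation}
This takes $n_p+1=d^{O(p)}$ evaluations. The next theorem is the low-degree estimate in the form we need. It does not depend on the output dimension $m$.

\begin{theorem}\label{thm:learn}
Suppose that $F$ is $\sqrt\kappa$-Lipschitz. Then for all $z$ and $\sigma$, the event
\[
 \cG=\big\{\|\tilde F-F\|_{z,\sigma}^2\le2\kappa\sigma^2/p\big\}
\]
has probability at least $0.99$.
\end{theorem}

\begin{proof}
Each partial derivative of $G$ has squared norm at most $\kappa\sigma^2/d$ almost everywhere. Hence
\[
 \sum_\alpha|\alpha|\,\|c_\alpha\|^2=\sum_{j=1}^d\E\|\partial_jG\|^2\le\kappa\sigma^2,
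 \qquad\text{so}\qquad \sum_{|\alpha|\ge p}\|c_\alpha\|^2\le\frac{\kappa\sigma^2}p.
\]
The three-term recurrence gives $\E[\|\xi\|^2h_\alpha(\xi)^2]=d+2|\alpha|$. Since $\|G(\xi)\|^2\le\kappa\sigma^2\|\xi\|^2/d$, for $|\alpha|<p$ we obtain
\[
 \E\|\hat c_\alpha-c_\alpha\|^2\le\frac{\kappa\sigma^2}{n_p}\cdot\frac{d+2|\alpha|}d\le\frac{2p\kappa\sigma^2}{n_p}.
\]
There are $\binom{d+p-1}{p-1}$ such indices, so $\sum_{|\alpha|<p}\|\hat c_\alpha-c_\alpha\|^2$ has mean at most $\kappa\sigma^2/(100p)$. By Markov's inequality it is at most $\kappa\sigma^2/p$ with probability at least $0.99$. Parseval's identity finishes the proof.
\end{proof}

\subsection{Algorithms}

It would not be enough to minimize $\|\tilde F(x)-y\|$. A polynomial that is accurate in the mean may take the value $y$ at many atypical points far from $x_*$. We exclude such points by projecting $\tilde F$ onto $\cF_\kappa$.

\begin{algorithm}[ht]
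\caption{Model step $\cM(z,\sigma)$ with degree parameter $p$}\label{alg:model}
\begin{algorithmic}[1]
\STATE Compute $\tilde F$ from \eqref{eq:poly}.
\STATE Choose $\hat F\in\cF_\kappa$ minimizing $\|\hat F-\tilde F\|_{z,\sigma}$.
\STATE Return a point $\hat x$ minimizing $\|\hat F(x)-y\|$.
\end{algorithmic}
\end{algorithm}

Both minima exist. Closed balls of $L^2(\gamma_{z,\sigma};\R^m)$ meet $\cF_\kappa$ in compact sets, by the Arzel\`a--Ascoli theorem and dominated convergence, and $\|\hat F(x)-y\|$ is coercive. We break ties by a fixed measurable rule. Steps 2 and 3 use no evaluations, and for given $z$ the model $\hat F$ does not depend on $y$.

To reach high accuracy we repeat this step with shrinking radii. For $0<\sigma\le1$ put
\[
 \nu_\sigma(x)=\cN\big((1-\sigma^2)x,\ \sigma^2(1-\sigma^2)I_d/d\big),
\]
so that $\nu_1(x)$ is the point mass at the origin. Set
\begin{equation}\label{eq:par}
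 \delta=12\sqrt{\kappa/p},\qquad T=\big\lceil4(d/p)e^{4\delta^2d}\big\rceil,\qquad
 J=\big\lceil\tfrac12\log_2\kappa\big\rceil,\qquad\sigma_j=2^{-j}.
\end{equation}
The resulting model-based method, MB-DFD, is Algorithm \ref{alg:main}. Selecting a candidate by its value of $f$ can lose a factor $\sqrt\kappa$ in distance, so the method descends through $J+1$ radii before each selection.

\begin{algorithm}[ht]
\caption{MB-DFD method}\label{alg:main}
\begin{algorithmic}[1]
\STATE Choose $p$, define the parameters \eqref{eq:par}, and set $x_1=0$.
\FOR{$k=1,2,\dots$}
\STATE Let $S$ be the list containing only $x_k$.
\FOR{$j=k-1,\dots,k-1+J$}
\STATE For each $x\in S$, repeat $T$ times independently: draw $z\sim\nu_{\sigma_j}(x)$ and run $\cM(z,\sigma_j)$.
\STATE Replace $S$ by the list of returned points.
\ENDFOR
\STATE Let $x_{k+1}$ minimize $f$ over $S$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

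\subsection{Analyses}

We begin with two lemmas. The first treats a minimizer that is exactly Gaussian around the center of the model step. The second treats a center derived from any good estimate of the minimizer.

\begin{lemma}\label{lem:step}
Under Assumption \ref{A1}, fix $z$, $\sigma$ and samples for which $\cG$ holds. Then the output of Algorithm \ref{alg:model} satisfies $\|\hat x-x_*\|\le\delta\sigma$ for all $x_*$ outside a set of $\gamma_{z,\sigma}$-measure at most $e^{-d/p}$.
\end{lemma}

\begin{proof}
The map $F$ is feasible in Step 2, so
\begin{equation}\label{eq:eta}
 \|\hat F-F\|_{z,\sigma}\le2\|\tilde F-F\|_{z,\sigma}\le\eta:=\sigma\sqrt{8\kappa/p}.
\end{equation}
The function $\varphi(x)=\|\hat F(x)-F(x)\|$ is $2\sqrt\kappa$-Lipschitz and has mean at most $\eta$. By \eqref{eq:conc},
\[
 \gamma_{z,\sigma}(\varphi>2\eta)\le\exp\Big(-\frac{d\eta^2}{8\kappa\sigma^2}\Big)=e^{-d/p}.
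\]
If $\varphi(x_*)\le2\eta$, then $\hat F\in\cF_\kappa$ and the choice of $\hat x$ give
\[
 \|\hat x-x_*\|\le\|\hat F(\hat x)-\hat F(x_*)\|\le2\|\hat F(x_*)-y\|=2\varphi(x_*)\le4\eta\le\delta\sigma.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:center}
Under Assumption \ref{A1}, for each $0<\sigma\le1$ there is a set $E_\sigma$ with $\gamma(E_\sigma)\le3e^{-d/p}$ and the following property. Let $x_*\notin E_\sigma$, and let $x$ be any point with $\|x-x_*\|\le2\delta\sigma$, or any point at all if $\sigma=1$. If $z\sim\nu_\sigma(x)$, then
\[
 \PP\big(\|\cM(z,\sigma)-x_*\|\le\delta\sigma\big)\ge\tfrac14e^{-4\delta^2d}.
\]
\end{lemma}

\begin{proof}
Consider an auxiliary experiment. Draw $z\sim\cN(0,(1-\sigma^2)I_d/d)$, then draw $x_*\sim\gamma_{z,\sigma}$, and run $\cM(z,\sigma)$ with independent samples $\xi_i$. In this experiment $x_*$ has law $\gamma$, and the conditional law of $z$ given $x_*$ is $\nu_\sigma(x_*)$.

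Let $A$ be the event $\|\cM(z,\sigma)-x_*\|\le\delta\sigma$. Lemma \ref{lem:step} gives $\PP(\cG\setminus A)\le e^{-d/p}$. Define
\[
 E_\sigma=\{x_*:\ \PP(\cG\setminus A\mid x_*)>1/3\}.
\]
Markov's inequality yields $\gamma(E_\sigma)\le3e^{-d/p}$. Theorem \ref{thm:learn} holds for each $z$, so $\PP(\cG\mid x_*)\ge0.99$. Therefore $\PP(A\mid x_*)\ge\frac12$ for $x_*\notin E_\sigma$. This proves the case $\sigma=1$.

Now let $\sigma<1$ and fix $x_*\notin E_\sigma$. Put $a(z)=\PP(A\mid z,x_*)\in[0,1]$ and $\Lambda=\ud\nu_\sigma(x_*)/\ud\nu_\sigma(x)$. The two normal laws have the same covariance, so
\[
 \int\Lambda^2\,\ud\nu_\sigma(x)=\exp\Big(\frac{(1-\sigma^2)d\|x-x_*\|^2}{\sigma^2}\Big)\le e^{4\delta^2d}.
\]
By the Cauchy--Schwarz inequality and $a^2\le a$,
\[
 \frac14\le\Big(\int a\Lambda\,\ud\nu_\sigma(x)\Big)^2\le e^{4\delta^2d}\int a\,\ud\nu_\sigma(x).\qedhere
\]
\end{proof}

The set $E_\sigma$ does not depend on $x$. Thus $x$ may depend on $y$ and on all earlier evaluations in any way, and errors do not accumulate from one radius to the next.

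We first give the polynomial bounds, which need only one model step.

\begin{theorem}\label{thm:poly}
Under Assumptions \ref{A1} and \ref{A2}, let $x_1=\cM(0,1)$. Each of the following holds with probability at least $0.99-e^{-d/p}$.
\begin{enumerate}
\item[(a)] If $0<\epsilon\le1$ and $p=\lceil144\kappa/\epsilon\rceil$, then $\|x_1-x_*\|^2\le\epsilon$. The cost is $d^{O(\kappa/\epsilon)}$ evaluations, at points that do not depend on $y$.
\item[(b)] Suppose also that the Jacobian $F'$ exists and is $H$-Lipschitz in the operator norm, with $H\ge1$. Let $p=\lceil576\kappa H^2\rceil$ and continue with the Gauss--Newton iteration
\[
 x_{k+1}=x_k-A_k^\dagger(F(x_k)-y).
\]
Here $A_k^\dagger$ is the pseudoinverse of the matrix with columns $(F(x_k+he_i)-F(x_k))/h$, and $h=1/(4H\sqrt d)$. Then $\|x_k-x_*\|^2\le4^{-k}$ for all $k\ge1$. Accuracy $\epsilon$ costs $d^{O(\kappa H^2)}+O(d\log\frac1\epsilon)$ evaluations.
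\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem \ref{thm:learn} and Lemma \ref{lem:step}, because $\delta^2\le\epsilon$.

For (b), part (a) gives $\|x_1-x_*\|\le1/(2H)$. Suppose that $r=\|x_k-x_*\|\le1/(2H)$. Each column of $A_k-F'(x_k)$ has norm at most $Hh/2$, so this matrix has operator norm at most $1/8$. All singular values of $F'(x_k)$ are at least $1$ by \eqref{eq:bilip}. Hence $A_k^\dagger A_k=I_d$ and $\|A_k^\dagger\|_{\rm op}\le8/7$. By Taylor's formula,
\[
 \|x_{k+1}-x_*\|\le\frac87\big\|A_k(x_k-x_*)-F(x_k)+F(x_*)\big\|
 \le\frac87\Big(\frac r8+\frac{Hr^2}2\Big)\le\frac r2.
\]
The claim follows by induction, and each iteration uses $d+1$ evaluations.
\end{proof}

The next theorem gives linear convergence with no assumption on derivatives. Here $f$ may have local minima arbitrarily close to $x_*$, so there need be no basin in which a local method can take over.

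\begin{theorem}\label{thm:linear}
Under Assumptions \ref{A1} and \ref{A2}, run Algorithm \ref{alg:main} with $576\kappa\le p\le d$. For every $K\ge1$, with probability at least $1-4K(J+1)e^{-d/p}$,
\[
 \|x_{k+1}-x_*\|^2\le4^{-k}\qquad\text{for all }1\le k\le K.
\]
The number of evaluations per iteration is at most
\begin{equation}\label{eq:cost}
 \exp\Big(Cp\log\frac{2d}p+C\,\frac{\kappa d}p\log(2\kappa)\Big).
\end{equation}
\end{theorem}

\begin{proof}
The union of the sets $E_{\sigma_j}$ for $0\le j\le K-1+J$ has measure at most $3(K+J)e^{-d/p}$. Fix $x_*$ outside this union.

Call a pass of the inner loop with index $j$ \emph{admissible} if $j=0$ or if its input list contains a point within $2\delta\sigma_j$ of $x_*$. Call it \emph{successful} if its output list contains a point within $\delta\sigma_j=2\delta\sigma_{j+1}$ of $x_*$. By Lemma \ref{lem:center}, conditionally on the past, an admissible pass is unsuccessful with probability at most
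\[
 \big(1-\tfrac14e^{-4\delta^2d}\big)^T\le e^{-d/p}.
\]
The first $K$ iterations contain $K(J+1)$ passes, and $K+J\le K(J+1)$. So, with the stated probability, every admissible pass among them is successful.

On this event, suppose that the first pass of iteration $k$ is admissible, as it is for $k=1$. Then all passes of that iteration are admissible and successful. The final list contains a point $x$ within $\delta\sigma_{k-1+J}$ of $x_*$. Since $2^J\ge\sqrt\kappa$,
\[
 \|x_{k+1}-x_*\|\le\|F(x_{k+1})-y\|\le\|F(x)-y\|\le\sqrt\kappa\,\delta\sigma_{k-1+J}\le2\delta\sigma_k.
\]
Thus the first pass of iteration $k+1$ is admissible too. As $\delta\le\frac12$, the convergence bound follows by induction.

An iteration makes at most $2T^{J+1}$ model steps and $T^{J+1}$ further evaluations. We have $\log T\le C\kappa d/p$ and $J+1\le C\log(2\kappa)$, while \eqref{eq:n} gives $\log n_p\le Cp\log(2d/p)$. This proves \eqref{eq:cost}.
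\end{proof}

Taking $p=\lceil\sqrt{\kappa d}\,\rceil$ balances the two terms of \eqref{eq:cost} up to logarithms and gives the following bound.

\begin{corollary}[Complexity bound]\label{cor:cost}
Under Assumptions \ref{A1} and \ref{A2}, let $\kappa\le d/576^2$, $0<\epsilon<1$ and $K=\lceil\log_4\frac1\epsilon\rceil$. Then MB-DFD finds $x$ with $\|x-x_*\|^2\le\epsilon$ using at most $K\exp(C\sqrt{\kappa d}\log d)$ evaluations. Its failure probability is at most $4K(J+1)\exp(-\frac12\sqrt{d/\kappa})$.
\end{corollary}

By Stirling's formula, the uniform law on the unit ball has density at most $C\sqrt d$ with respect to $\gamma$. The results of this section therefore hold for that law too, with the measures of the exceptional sets multiplied by $C\sqrt d$.

\section{Comparison of RAD and MB-DFD}\label{s3}

The RAD method \cite{LXR}, which builds on a formula of Pincus \cite{Pincus}, moves to the mean of a Gaussian measure reweighted by an exponential of $-f$. Algorithm \ref{alg:model} moves to the minimizer of a model, which is safe because the model has only one approximate solution. Without the lower bound in \eqref{eq:bilip} the model may have many, and its minimizer may lie where it is inaccurate. The exponential weights of RAD repair this, provided that we perturb the data and draw a sample in place of the mean.

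Normalize $F$ to be $1$-Lipschitz and fix $0<\epsilon\le1$. Run Steps 1 and 2 of $\cM(0,1)$ with $\cF_\kappa$ replaced by the class of all $1$-Lipschitz maps. Draw $\zeta\sim\cN(0,\epsilon I_m/m)$, put $\hat y=y+\zeta$, and return a sample $\hat x$ from
\begin{equation}\label{eq:gibbs}
 \pi(\ud x\mid\hat y)\ \propto\ \exp\Big(-\frac m{2\epsilon}\|\hat F(x)-\hat y\|^2\Big)\gamma(\ud x).
\end{equation}

\begin{theorem}\label{thm:rad}
Let $F:\R^d\to\R^m$ be any $1$-Lipschitz map, where $m\le\beta d$ and $\beta\ge1$, and let Assumption \ref{A2} hold. With $p=\lceil\beta/\epsilon^2\rceil$, this procedure uses $d^{O(\beta/\epsilon^2)}$ evaluations. Conditionally on an event of probability at least $0.99$,
\[
 \E\|F(\hat x)-y\|\le14\sqrt\epsilon.
\]
\end{theorem}

\begin{proof}
Fix samples for which $\cG$ holds with $\kappa=1$. As in \eqref{eq:eta}, we have $\|\hat F-F\|_{0,1}\le\eta:=\sqrt{8/p}$.

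Let $\PP$ be the law of $(\hat x,\hat y)$. Let $\QQ$ be the law of $(x,\hat F(x)+\zeta)$, where $x\sim\gamma$ is independent of $\zeta$. Under both laws, the first component given the second has law \eqref{eq:gibbs}. Their relative entropy is therefore that of $F(x)+\zeta$ with respect to $\hat F(x)+\zeta$. By convexity,
\[
 \mathrm{KL}(\PP\,\|\,\QQ)\le\frac m{2\epsilon}\|F-\hat F\|_{0,1}^2\le\frac{m\eta^2}{2\epsilon}.
\]
Put $\varphi(x,\hat y)=\|F(x)-\hat y\|$. Under $\QQ$ it equals $\|F(x)-\hat F(x)-\zeta\|$. This has mean at most $\eta+\sqrt\epsilon$, and it is an $s$-Lipschitz function of a standard normal vector with $s^2=4/d+\epsilon/m$. Apply the entropy inequality $\E_\PP\psi\le\mathrm{KL}(\PP\|\QQ)+\log\E_\QQ e^\psi$ to $\psi=t\varphi$, use \eqref{eq:conc}, and optimize over $t>0$. The result is
\[
 \E_\PP\varphi\le\E_\QQ\varphi+s\sqrt{2\,\mathrm{KL}(\PP\|\QQ)}\le\sqrt\epsilon+2\eta+2\eta\sqrt{\beta/\epsilon}.
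\]
Finally, $\|F(\hat x)-y\|\le\varphi(\hat x,\hat y)+\|\zeta\|$ and $\eta\le\epsilon\sqrt{8/\beta}$. The expected misfit is thus at most $(2+4\sqrt8)\sqrt\epsilon\le14\sqrt\epsilon$.
\end{proof}

\section{Lower bounds}\label{s4}

We now test these bounds against two families of hard problems. A \emph{method} is any adaptive randomized procedure that receives $y$, makes at most $N$ evaluations of $F$, and outputs a point $\hat x$. We write $\kappa_0$ for a sufficiently large absolute constant. We use the following cap estimate \cite[Lemma 2.2]{Ball}: if $v$ is uniform on the unit sphere of $\R^n$ and $e$ is a unit vector, then
\begin{equation}\label{eq:cap}
 \PP(\langle v,e\rangle\ge t)\le e^{-nt^2/2},\qquad t\ge0.
\end{equation}

The first family is hard for typical minimizers. For an odd integer $k$, define $\Psi(x)=x^{\otimes k}/\|x\|^{k-1}$ and $\Psi(0)=0$. Let $\Pi:(\R^d)^{\otimes k}\to\R^m$ be a matrix with independent $\cN(0,1/m)$ entries.

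\begin{lemma}\label{lem:tensor}
Let $3\le k\le d$ be odd and $m=\lceil C_1d\log k\rceil$, where $C_1$ is a large absolute constant. Then $2\Pi\Psi\in\cF_{8k}$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
Let $x,x'$ have norms $r,r'$, and let $\rho$ be the cosine of their angle. Then
\[
 \|\Psi(x)-\Psi(x')\|^2=(r-r')^2+2rr'(1-\rho^k).
\]
For odd $k$ and $|\rho|\le1$ we have $\frac12(1-\rho)\le1-\rho^k\le k(1-\rho)$. Hence
\begin{equation}\label{eq:psi}
 \tfrac12\|x-x'\|^2\le\|\Psi(x)-\Psi(x')\|^2\le k\|x-x'\|^2.
\end{equation}

Let $\mathcal T$ be the set of tensors $U^{\otimes k}S$, where $U\in\R^{d\times2}$ has orthonormal columns and $S$ is a symmetric $k$-tensor over $\R^2$ of unit norm. Every difference $\Psi(x)-\Psi(x')$ is a multiple of an element of $\mathcal T$. The tensors $S$ lie in a space of dimension $k+1$, and
\[
 \|U^{\otimes k}S-V^{\otimes k}S'\|\le k\|U-V\|_{\rm op}+\|S-S'\|.
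\]
So $\mathcal T$ has a $t$-net with at most $(1+4k/t)^{2d}(1+4/t)^{k+1}$ points. Dudley's entropy integral bounds its Gaussian width by $W\le C\sqrt{d\log k}$. For a symmetric set of unit vectors of Gaussian width $W$, the matrix deviation inequality \cite[Theorem 9.1.1]{Ver} states that
\[
 \E\sup_{u\in\mathcal T}\big|\|\Pi u\|-1\big|\le CW/\sqrt m.
\]
For large $C_1$, Markov's inequality shows that $\frac12\le\|\Pi u\|^2\le2$ on $\mathcal T$ with probability at least $0.9$. Combine this with \eqref{eq:psi}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\kappa_0\le\kappa\le d$ and $N\le(8d/\kappa)^{\kappa/40}$. For every method there is $F\in\cF_\kappa$, with $m=O(d\log\kappa)$, such that under Assumption \ref{A2},
\[
 \PP\big(\|\hat x-x_*\|^2\le\tfrac14\big)<\tfrac14.
\]
\end{theorem}

\begin{proof}
Let $k$ be the largest odd integer not exceeding $\kappa/8$, so that $k\ge\kappa/10$. Take $F=2\Pi\Psi$ as in Lemma \ref{lem:tensor}, and put $\lambda=(k/d)^{k/2}$. We have $N\le(d/k)^{k/4}$, $m\le Ck^2(d/k)$ and $d/k\ge8$. For large $\kappa_0$ it follows that
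\begin{equation}\label{eq:small}
 mN\lambda\le Ck^2(d/k)^{1-k/4}\le10^{-3}.
\end{equation}

Write $x_*=rv$, where $v$ is uniform on the sphere and independent of $r=\|x_*\|$. Put $\psi=v^{\otimes k}$. We claim that
\begin{equation}\label{eq:schur}
 \E\langle w,\psi\rangle^2\le\lambda\qquad\text{for every unit tensor }w.
\end{equation}
Indeed, let $\phi(v)=\langle w,v^{\otimes k}\rangle$ and let $v'$ be an independent copy of $v$. Then
\[
 (\E\phi^2)^2\le\|\E[\phi\psi]\|^2=\E\big[\phi(v)\phi(v')\langle v,v'\rangle^k\big]\le\E\phi^2\cdot\E|v_1|^k,
\]
where the last step uses $2|\phi(v)\phi(v')|\le\phi(v)^2+\phi(v')^2$. For $g\sim\cN(0,I_d)$ we have $\E|v_1|^k=\E|g_1|^k/\E\|g\|^k\le\lambda$. This proves \eqref{eq:schur}.

Condition on $r$ and on the method's random choices. We strengthen the method by giving it $r$ and $u=\Pi\psi$, and by letting it ask for $\Pi w$ for any tensor $w$. By orthogonalization and padding, we may assume that it asks exactly $N$ orthonormal queries $w_1,\dots,w_N$. Let $a_i=\Pi w_i$ be the answers, so that $w_i$ is a function of $(u,a_1,\dots,a_{i-1})$.

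Let $\PP$ be the law of $(v,u,a_1,\dots,a_N)$, with $\Pi$ an unconditioned Gaussian matrix. Let $\QQ$ be the law under which these variables are independent, $v$ is uniform, and the others are $\cN(0,I_m/m)$. Define
\[
 b=\sum_{i=1}^N\langle w_i,\psi\rangle a_i,\qquad s=\sum_{i=1}^N\langle w_i,\psi\rangle^2.
\]
Given $v$ and the past, each answer has the same law under $\PP$ as if the queries made so far had been fixed in advance. Multiply these conditional densities. On $\{s<1\}$, the density of the transcript given $v$ is then that of $(\Pi\psi,\Pi w_1,\dots,\Pi w_N)$ with the $w_i$ frozen at their realized values. For frozen queries the $a_i$ are independent, and $u$ given the $a_i$ is $\cN(b,(1-s)I_m/m)$. Thus, on $\{s<1\}$,
\[
 \Lambda:=\frac{\ud\PP}{\ud\QQ}=(1-s)^{-m/2}\exp\Big(-\frac m2\Big[\frac{\|u-b\|^2}{1-s}-\|u\|^2\Big]\Big).
\]
If $s\le\frac12$, then $1/(1-s)\le1+2s\le2$, and hence
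\[
 (1-\Lambda)_+\le m\big(s\|u\|^2+2|\langle u,b\rangle|+\|b\|^2\big).
\]

Under $\QQ$, the direction $v$ is independent of the transcript. So \eqref{eq:schur} gives $\E_\QQ s\le N\lambda$ and $\E_\QQ[s\|u\|^2]\le N\lambda$. Given $(v,u)$, the terms of $b$ are martingale differences. Therefore $\E_\QQ\|b\|^2=\E_\QQ s$ and $\E_\QQ\langle u,b\rangle^2=\E_\QQ[s\|u\|^2]/m$. By \eqref{eq:small}, the total variation distance between $\PP$ and $\QQ$ is at most
\[
 \QQ(s>\tfrac12)+\E_\QQ\big[(1-\Lambda)_+;\ s\le\tfrac12\big]\le2N\lambda+2mN\lambda+2\sqrt{mN\lambda}<0.1.
\]

If $r\ge\frac34$ and $\|\hat x-rv\|\le\frac12$, then $\hat x\ne0$ and the cosine of its angle with $v$ is at least $\sqrt5/3$. Under $\QQ$ this has probability at most $e^{-d/4}$, by \eqref{eq:cap}. Chebyshev's inequality bounds the probability of $r<\frac34$ by $11/d$. Since $d\ge\kappa_0$, the success probability averaged over $\Pi$ is at most $0.2$. By Lemma \ref{lem:tensor}, some realization with $F\in\cF_\kappa$ has success probability at most $0.2/0.9<\frac14$.
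\end{proof}

The second family shows that an exceptional set of minimizers is unavoidable. The proof is the usual hidden-direction argument \cite{SV,JLGJ}, arranged so that the measure of the hidden set can be read off.

\begin{theorem}\label{thm:cap}
Let $2/\sqrt d\le w\le1$ and $N+1\le\frac12e^{(d-1)w^2/4}$. For every method there is a smooth $F\in\cF_{\kappa_0}$, with $m=d+1$ and a $(C/w)$-Lipschitz Jacobian, such that under Assumption \ref{A2},
\[
 \PP(\|\hat x-x_*\|>w)>e^{-19dw^2}.
\]
Moreover, for some fixed $x_*$ with $\|x_*\|\le7$, the error exceeds $w$ with probability at least $\frac12$.
\end{theorem}

\begin{proof}
Fix a smooth function $\chi:\R\to[0,\pi/2]$ that equals $0$ on $(-\infty,1]$ and $\pi/2$ on $[2,\infty)$. For a unit vector $v$, write $x=tv+x_\perp$ with $x_\perp\perp v$. Set $R=(1+\|x_\perp\|^2)^{1/2}$, $\theta=\chi(t/(wR))$ and
\[
 F_v(x)=\sqrt2\,\big(x_\perp+t\cos\theta\,v,\ t\sin\theta\big)\in\R^{d+1}.
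\]
A direct calculation gives
\[
 \|F_v(x)-F_v(x')\|^2=2\|x-x'\|^2+8tt'\sin^2\frac{\theta-\theta'}2.
\]
If $tt'<0$, the last term is at least $-4|tt'|\ge-(t-t')^2$. Otherwise it is nonnegative. So the lower bound in \eqref{eq:bilip} holds with $l=1$.

For the upper bounds, write $te^{i\theta}=R\,g(t/R)$ with $g(s)=se^{i\chi(s/w)}$. The first derivatives in $(t,R)$ are $g'(s)$ and $g(s)-sg'(s)$ at $s=t/R$, and both are bounded by $C$. The second derivatives are $g''(s)/R$ multiplied by $1$, $-s$ or $s^2$. They are bounded by $C/w$, because $|g''|\le C/w$ and $g''$ vanishes outside $[w,2w]$. The function $R$ has bounded gradient and Hessian. Hence $F_v\in\cF_{\kappa_0}$, and its Jacobian is $(C/w)$-Lipschitz.

Draw $v$ uniformly, independently of $x_*=t_*v+x_{*\perp}$. Consider the event
\[
 A=\{\|x_{*\perp}\|\le2,\ 5w\le t_*\le6w\}.
\]
For every $v$, its probability is at least
\[
 \frac34\cdot\frac{w\sqrt d}{\sqrt{2\pi}}\,e^{-18dw^2}>2e^{-19dw^2}.
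\]
On $A$ we have $\|x_*\|\le7$, $R\le\sqrt5$ at $x_*$, and $y=\sqrt2(x_{*\perp},t_*)$. Given $A$ and $y$, the direction $v$ is uniform on the unit sphere of the hyperplane orthogonal to $x_{*\perp}$.

On the set $U_v=\{t<wR\}$, the map $F_v$ equals $x\mapsto\sqrt2(x,0)$. Run the method with data $y$ on this linear map. Given $A$ and $y$, its queries and output are independent of $v$. A point $x\notin U_v$ is nonzero and satisfies $t\ge w\|x\|/\sqrt2$. By \eqref{eq:cap}, all $N+1$ points lie in $U_v$ with probability at least $1-(N+1)e^{-(d-1)w^2/4}\ge\frac12$. In that case the run on $F_v$ is identical.

Every point within $w$ of $x_*$ has $t\ge4w$ and $R\le\sqrt5+1<4$, so it lies outside $U_v$. Thus the error exceeds $w$ with probability at least $\frac12$ given $A$. Averaging over $v$, and then over $x_*$, proves both claims.
\end{proof}

With $w=1$, this shows that worst-case minimizers cost $e^{\Omega(d)}$ evaluations even in the smooth class of Theorem \ref{thm:poly}(b), for large fixed $\kappa$ and $H$.

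To compare the bounds, let $N(d,\kappa,\epsilon,q)$ be the least number of evaluations with which some method attains $\|\hat x-x_*\|^2\le\epsilon$ with failure probability at most $q$. This is required under Assumption \ref{A2}, for every $m$ and every $F\in\cF_\kappa$.

\begin{corollary}[Optimality]\label{cor:tight}
\leavevmode
\begin{enumerate}
\item[(a)] If $\kappa_0\le\kappa\le d/600$, then $\log N(d,\kappa,\frac14,\frac12)=\Theta(\kappa\log(d/\kappa))$, with absolute constants.
\item[(b)] Fix $\kappa\ge\kappa_0$. If $d$ is large, $e^{-d}\le\epsilon\le1/d$ and $\sqrt{d\log d}\le B\le d/(2000\kappa)$, then $\log N(d,\kappa,\epsilon,e^{-B})=\Theta(B)$, with constants depending only on $\kappa$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Apply Theorem \ref{thm:poly}(a) with $p=\lceil576\kappa\rceil\le d$. The success probability is at least $0.99-e^{-1}>\frac12$, and \eqref{eq:n} bounds the cost. Theorem \ref{thm:lower} gives the lower bound.

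(b) Apply Theorem \ref{thm:linear} with $p=\lfloor d/(2B)\rfloor$ and $K=d$. For large $d$, the failure probability is at most $4d(J+1)e^{-2B}\le e^{-B}$. The logarithm of the cost is $O((d/B)\log d+B)=O(B)$. For the lower bound, apply Theorem \ref{thm:cap} with $w^2=B/(19d)$, which is at least $4/d$ for large $d$.
\end{proof}

\section{Conclusions}\label{s5}

We have shown that, for zero-residual least squares with a bi-Lipschitz map of any fixed distortion, exponential evaluation cost is exceptional. A Gaussian minimizer can be located to any fixed accuracy with polynomially many evaluations. Linear convergence follows at polynomial cost if the Jacobian has a fixed Lipschitz constant, and at subexponential cost in general. At accuracy $\epsilon=\frac14$, the degree of the polynomial must grow linearly in $\kappa=L/l$.

Three questions remain open. We do not know whether the exponent $\sqrt d$ in Corollary \ref{cor:cost} can be reduced at constant failure probability. We do not know whether the scalar values of $f$ suffice in place of the vectors $F(x)$. Finally, it remains to determine for which maps the model step can also be carried out in polynomial time.

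\end{document}
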